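\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\SSS}{{\mathcal S}}

\begin{document}
\title{Reducing tail-biting trellises by a shear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gluesing-Luerssen and Forney characterized the locally irreducible tail-biting
trellises of a linear code, provided that neither the code nor its dual has a
nonzero word supported on two cyclically adjacent positions. This note gives a
short, self-contained proof of their theorem, including the simultaneous
reduction of a trellis and its dual. The main step is an invertible shear of two
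adjacent constraint codes. It replaces three separate reduction procedures and
makes the theory of global observability and controllability unnecessary.
\end{abstract}

\section{Introduction}
The subject of this note is the realization of linear block codes by trellises
on a circular time axis. A code has only one minimal conventional trellis, but
it may have many minimal tail-biting ones~\cite{KV03}. It is therefore natural
to ask when a given trellis can be improved by a change at a single place.
Gluesing-Luerssen and Forney answered this question in
\cite[Thm.~IV.4]{GF12}, under the hypothesis on the code stated in the abstract.
Their full account, which also treats changes on longer intervals,
is~\cite{GF13}.

We give a simpler proof of that theorem, which is restated as
Theorem~\ref{T-main}. The idea is as follows. Suppose a path with zero symbols
runs through all but two sections of the trellis. From every trajectory we may
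subtract a multiple of this path, reading the coefficient off the state at the
one time that the path misses. This alters only two constraint codes and can be
undone. A suitable choice of coefficient cuts off some states, which can then
be deleted.

Section~\ref{S-dual} proves the facts on duality that we need.
Sections~\ref{S-nec} and~\ref{S-suff} treat necessity and sufficiency, and
Section~\ref{S-sum} compares the argument with earlier work. Only elementary
linear algebra is assumed.

\medskip
Our terminology follows~\cite{GF12}. Let $\F$ be a field and $n\geq3$. Time
indices lie in $\Z_n$. A \emph{trellis} $T$ consists of finite-dimensional
\emph{state spaces} $\SSS_i$ and of subspaces
$\CC_i\subseteq\SSS_i\times\F\times\SSS_{i+1}$, the \emph{constraint codes},
whose elements are \emph{branches}. A \emph{path} of length $\ell$ is a sequence
$(s_i,a_i,s_{i+1},\ldots,s_{i+\ell})$ with $(s_k,a_k,s_{k+1})\in\CC_k$ for
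$i\leq k<i+\ell$. A \emph{trajectory} is a path from time $0$ to time $n$ with
$s_n=s_0$. The words $(a_0,\ldots,a_{n-1})$ of the trajectories form the code
$\CC\subseteq\F^n$ \emph{generated} by $T$. An \emph{isomorphism} of trellises is
a family of linear isomorphisms of the state spaces that carries constraint codes
onto constraint codes, leaving symbols fixed.

The trellis is \emph{trim} if every state has an incoming and an outgoing branch.
It is \emph{state-trim} (\emph{branch-trim}) if every state (branch) lies on a
trajectory. It is \emph{proper} if no nonzero branch has the form $(s,0,0)$ or
$(0,0,s)$. A nonzero word is \emph{short} if its support lies in $\{i,i+1\}$ for
some $i\in\Z_n$. Assuming $n\geq3$ loses nothing, since for $n\leq2$ one of
$\CC,\CC^\perp$ always contains a short word.

\begin{defi}
A trellis $T'$ is a \emph{local reduction} of $T$ if it generates the same code
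and, for some $i$, differs from $T$ at most in the spaces
$\SSS_i,\CC_{i-1},\CC_i$, none of which has larger dimension in $T'$. The
reduction is \emph{strict} if $\dim\SSS_i'<\dim\SSS_i$. If all local reductions
of $T$ are isomorphic to $T$, then $T$ is \emph{locally irreducible}.
\end{defi}

\section{Duality}\label{S-dual}
The \emph{dual trellis} $T^\circ$ has the dual spaces $\hat\SSS_i$ as state
spaces. Its constraint code $\CC_i^\circ$ consists of the triples
$(\sigma,\alpha,\tau)\in\hat\SSS_i\times\F\times\hat\SSS_{i+1}$ such that
\begin{equation}\label{e-dual}
 \alpha a=\tau(t)-\sigma(s)\quad\text{for all }(s,a,t)\in\CC_i .
\end{equation}
This is $\CC_i^\perp$ with the sign of the last state inverted. Hence
$T^{\circ\circ}=T$ and $\dim\CC_i^\circ=\operatorname{codim}\CC_i$, and two
trellises are isomorphic exactly when their duals are.

\begin{defi}
A \emph{run} is a path of length $n-2$, starting at any time, whose symbols are
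all zero. We identify it with its sequence of states. The trellis $T$ is
\emph{span-two-observable} if all its runs are zero, and
\emph{span-two-controllable} if all runs of $T^\circ$ are zero.
\end{defi}

The next proposition is known. Part (a) is Forney's duality
theorem~\cite{Fo01}, with a proof close to the one in \cite[Sec.~4]{Fo14}, and
part (b) is one half of \cite[Prop.~IV.3]{GF12}.

\begin{prop}\label{P-dual}
(a) If $T$ generates $\CC$, then $T^\circ$ generates $\CC^\perp$.

(b) If $T$ is span-two-controllable, then for every $i$ there is a path of length
$n-2$ from any $s\in\SSS_{i+2}$ to any $t\in\SSS_i$.
\end{prop}
\begin{IEEEproof}
Let $\partial:\bigoplus_i\CC_i\to\bigoplus_i\SSS_i$ be the linear map that sends
each branch $(s,a,t)$ to $t-s$. View $\alpha\in\F^n$ as the functional
$\sum_i\alpha_ia_i$ on its domain, and $\sigma=(\sigma_i)$ as a functional on its
target. By~\eqref{e-dual}, $(\sigma_i,\alpha_i,\sigma_{i+1})\in\CC_i^\circ$ if
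and only if $\alpha=\sigma\circ\partial$ on $\CC_i$.

(a) The kernel of $\partial$ is the space of trajectories. So
$\alpha\in\CC^\perp$ if and only if $\alpha$ vanishes on $\ker\partial$, that is,
$\alpha=\sigma\circ\partial$ for some $\sigma$. This says that $T^\circ$ has a
trajectory with word $\alpha$.

(b) Take $i=0$ and restrict $\partial$ to a map
$\bigoplus_{k=2}^{n-1}\CC_k\to\bigoplus_{k=2}^{n}\SSS_k$. A functional vanishing
on its image is a run of $T^\circ$, hence zero. So the map is onto, and a
preimage of $t-s$ is a path from $s$ to $t$.
\end{IEEEproof}

\begin{cor}\label{C-basic}
A span-two-observable and span-two-controllable trellis is proper, state-trim
and branch-trim.
\end{cor}
\begin{IEEEproof}
Padding a branch $(s,0,0)$ or $(0,0,s)$ with zero branches gives a run, so $s=0$.
By Proposition~\ref{P-dual}(b) the trellis is trim, so every state and every
branch lies on a path of length two. By the same proposition, such a path closes
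up to a trajectory.
\end{IEEEproof}

\medskip
Call a local reduction $T'$ of $T$ \emph{two-sided} if $(T')^\circ$ is a local
reduction of $T^\circ$. The latter reduction is then two-sided too, and it is
strict exactly when the former is. By Proposition~\ref{P-dual}(a), a local
reduction is two-sided as soon as the codimensions of the two altered constraint
codes do not increase.

\section{Necessary Conditions for Local Irreducibility}\label{S-nec}
We use two operations. The first is the familiar deletion of unused
states~\cite{FG13}.

\begin{lem}\label{L-trim}
A trellis that is not trim, or not proper, has a strict two-sided reduction.
\end{lem}
\begin{IEEEproof}
Suppose the projection $Y$ of $\CC_{i-1}$ or of $\CC_i$ on $\SSS_i$ is smaller
than $\SSS_i$. Replace $\SSS_i$ by $Y$, and keep only the branches whose state at
time $i$ lies in $Y$. No trajectory is lost. Each of the two constraint codes is
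intersected with its new ambient space, so neither its dimension nor its
codimension increases.

If $T$ has a branch $(s,0,0)$ or $(0,0,s)$ with $s\neq0$, then
by~\eqref{e-dual} a dual state that does not vanish on $s$ lies on no branch of
that section. So $T^\circ$ is not trim. Apply the first part to $T^\circ$ and
dualize.
\end{IEEEproof}

\medskip
For the second operation, let $u=(u_2,\ldots,u_n)$ be a run, write $u_0=u_n$, and
let $\lambda\in\hat\SSS_1$. The \emph{shear} $T^\lambda$ is obtained from $T$ by
replacing $\CC_0$ and $\CC_1$ with
\begin{align*}
 \CC_0^\lambda&=\{(s_0-\lambda(s_1)u_0,\,a_0,\,s_1)\mid(s_0,a_0,s_1)\in\CC_0\},\\
 \CC_1^\lambda&=\{(s_1,\,a_1,\,s_2-\lambda(s_1)u_2)\mid(s_1,a_1,s_2)\in\CC_1\}.
\end{align*}

\begin{lem}\label{L-shear}
Every shear is a two-sided reduction.
\end{lem}
\begin{IEEEproof}
Given a trajectory of $T$, subtract $\lambda(s_1)u$ from its states at times
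$2,\ldots,n$ and keep $s_1$. The result is a trajectory of $T^\lambda$ with the
same word. Since $T=(T^\lambda)^{-\lambda}$, the two trellises generate the same
code. The constraint codes are moved by invertible linear maps, so no dimension
or codimension changes.
\end{IEEEproof}

\begin{theo}\label{T-nec}
Suppose that $T$ generates a code without short words and is not
span-two-observable. Then $T$ has a strict two-sided reduction, or it has a
two-sided reduction $T'\not\cong T$ which in turn has a strict two-sided
reduction.
\end{theo}
\begin{IEEEproof}
By Lemma~\ref{L-trim} we may assume that $T$ is trim and proper. Shift time so
that $u=(u_2,\ldots,u_n)$ is a nonzero run. By properness, a nonzero state of a
run is followed by a nonzero state, so $u_0\neq0$.

There cannot be both a branch $(u_0,a_0,0)\in\CC_0$ and a branch
$(0,a_1,u_2)\in\CC_1$. Together with $u$ they would form a trajectory with word
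$(a_0,a_1,0,\ldots,0)$. This word would have to be zero, and then the branch
$(u_0,0,0)$ would violate properness.

So for some $j\in\{0,2\}$ no branch joins $u_j\in\SSS_j$ and $0\in\SSS_1$. The
pairs $(s_j,s_1)$ that are joined by a branch thus form a subspace not containing
$(u_j,0)$. Choose a functional $\mu(s_j)-\lambda(s_1)$ that vanishes on this
subspace and has $\mu(u_j)=1$. Then all these pairs satisfy
\[
  \mu\bigl(s_j-\lambda(s_1)u_j\bigr)=\mu(s_j)-\lambda(s_1)=0 .
\]
Hence no branch of $T^\lambda$ joins $u_j$ to any state at time~$1$. So
$T'=T^\lambda$ is not trim, and in particular $T'\not\cong T$.
Lemmas~\ref{L-shear} and~\ref{L-trim} finish the proof.
\end{IEEEproof}

\section{Sufficiency and the Characterization}\label{S-suff}
The converse needs no hypothesis on the code.

\begin{theo}\label{T-suff}
A span-two-observable and span-two-controllable trellis $T$ is locally
irreducible.
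\end{theo}
\begin{IEEEproof}
Let $T'$ be a local reduction, with new spaces $\SSS_1',\CC_0',\CC_1'$. The two
trellises have the same paths from time $2$ to time $n$. By
Proposition~\ref{P-dual}(b), in either trellis every path from time $0$ to time
$2$ therefore closes up to a trajectory.

Call a trajectory of $T'$ and a trajectory of $T$ \emph{partners} if they have the
same word. Every trajectory has a partner. Partners agree at times $2,\ldots,n$,
because their difference there is a run. Their states at time $1$ form a subspace
$\Psi\subseteq\SSS_1'\times\SSS_1$.

We claim that $(0,s_1)\in\Psi$ implies $s_1=0$. The partners in question begin
with branches $(s_0,a_0,0)\in\CC_0'$ and $(s_0,a_0,s_1)\in\CC_0$. Close up the
path $(s_0,a_0,0,0,0)$ of $T'$ to a trajectory. A partner of this trajectory
begins with $(s_0,a_0,t,0,0)$ for some $t$. Now $T$ is proper by
Corollary~\ref{C-basic}, so $t=0$. Subtracting $(s_0,a_0,0)\in\CC_0$ from
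$(s_0,a_0,s_1)$ gives $(0,0,s_1)\in\CC_0$, and so $s_1=0$.

Thus $\Psi$ is the graph of a linear map $\psi:D\to\SSS_1$, where
$D\subseteq\SSS_1'$ consists of the states on trajectories of $T'$. The map is
onto because $T$ is state-trim. As $\dim\SSS_1'\leq\dim\SSS_1$, it follows that
$D=\SSS_1'$ and that $\psi$ is an isomorphism.

Identify $\SSS_1'$ with $\SSS_1$ through $\psi$. Partners now coincide, so $T$ and
$T'$ have the same trajectories. Since $D=\SSS_1'$, each branch of $\CC_0'$ or
$\CC_1'$ extends to a path from time $0$ to time $2$, and hence to a trajectory.
The branches of $T$ also lie on trajectories. Therefore $\CC_0'=\CC_0$ and
$\CC_1'=\CC_1$.
\end{IEEEproof}

\medskip
We can now prove the theorem of Gluesing-Luerssen and Forney. Condition (v) is
added to their list.

\begin{theo}\label{T-main}
Let $T$ generate $\CC\subseteq\F^n$, and suppose that neither $\CC$ nor
$\CC^\perp$ contains a short word. The following conditions are equivalent.
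\begin{enumerate}
\item[(i)] $T$ is locally irreducible.
\item[(ii)] $T$ is state-trim, branch-trim and proper, and is both
span-two-observable and span-two-controllable.
\item[(iii)] Condition (i) holds for $T^\circ$.
\item[(iv)] Condition (ii) holds for $T^\circ$.
\item[(v)] Neither $T$ nor $T^\circ$ has a nonzero run.
\end{enumerate}
If they fail, then $T$ has a strict local reduction, or a local reduction
followed by a strict one. These can be chosen so that their duals form a
reduction of $T^\circ$ of the same kind.
\end{theo}
\begin{IEEEproof}
Corollary~\ref{C-basic} gives (ii)$\,\Leftrightarrow\,$(v), and
Theorem~\ref{T-suff} gives (v)$\,\Rightarrow\,$(i). If (v) fails, then
Theorem~\ref{T-nec} applies to $T$ or to $T^\circ$. Its reductions are two-sided,
so they yield reductions of the stated kind for both trellises, the first step
being non-isomorphic to the trellis it reduces. This proves
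(i)$\,\Rightarrow\,$(v) and the final assertion. Since (v) and the hypothesis are
symmetric under duality, (iii) and (iv) are equivalent to (v) as well.
\end{IEEEproof}

\begin{exa}
The self-dual binary code $\langle1010,0101\rangle$ has no short word. It is
generated by the trellis with $\SSS_0=\SSS_1=\SSS_3=\F_2$, $\SSS_2=\F_2^2$ and
\begin{align*}
 \CC_0&=\{(x,\,x,\,x)\}, & \CC_1&=\{(x,\,x+y,\,(x,y))\},\\
 \CC_2&=\{((x,y),\,x,\,y)\}, & \CC_3&=\{(y,\,x+y,\,x)\},
\end{align*}
where $x,y$ range over $\F_2$. This trellis is state-trim, branch-trim and proper,
but it has the run $u_2=(0,1)$, $u_3=1$, $u_0=1$. No branch joins $u_0$ to
$0\in\SSS_1$, so we take $j=0$ and $\lambda=\mu=\mathrm{id}$. The shear has
\[
 \CC_0^\lambda=\{(0,x,x)\},\qquad \CC_1^\lambda=\{(x,z,(x,z))\},
\]
with $z=x+y$. The state $1\in\SSS_0$ has lost its outgoing branch. Deleting it
lowers the state dimensions from $(1,1,2,1)$ to $(0,1,2,1)$.
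\end{exa}

\section{Summary and Comparison}\label{S-sum}
For codes such that $\CC$ and $\CC^\perp$ have no short words, local
irreducibility amounts to the absence of nonzero runs in $T$ and $T^\circ$. If
there is such a run, then at most one shear and one deletion of states, performed
on $T$ or on $T^\circ$, strictly reduce both trellises.

The proof in~\cite{GF12} rests on the notions of global observability and
controllability and on a dimension test for the latter (Thm.~II.2 there). It has
one procedure for unobservable trellises (Thm.~III.1), a second for
span-one-unobservable trellises (Thm.~III.3), and a third for the remaining
span-two-unobservable ones (Ex.~IV.5). The second and third enlarge the trellis
and then invoke the first. The dimension test and the reduction of unobservable
trellises are also basic to~\cite{GF13}; see Thm.~3.2, Thm.~4.1 and Rem.~4.3
there. None of these results is used above. The theorems of~\cite{GF13} on longer
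intervals are outside the scope of this note.

The shear owes its origin to the third procedure. That procedure adjoins a state
$\tilde s$ at time $1$, with branches $(u_0,0,\tilde s)$ and $(\tilde s,0,u_2)$,
and then trims to a complement of $\langle\tilde s\rangle$. For the complement
$\{s-\lambda(s)\tilde s\mid s\in\SSS_1\}$ the outcome is isomorphic to
$T^\lambda$. The general form of this procedure is in~\cite{GF13}, where, as I
recall, the two ends of the run are distinguished much as in
Theorem~\ref{T-nec}. The contribution here is to use the composite as one
invertible map. It then visibly preserves the code and all dimensions for an
arbitrary trellis, and the right $\lambda$ comes from separating a vector from a
subspace. As no observability is presupposed, this one step covers all three
cases.

In Theorem~\ref{T-suff}, the pairing of trajectories with equal words is taken
from~\cite{GF12}, and the construction of $\psi$ adapts the usual uniqueness
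argument for trim and proper cycle-free realizations~\cite{FG13}. Defining $\psi$
directly avoids the dimension test and the intermediate isomorphisms of
constraint codes used in~\cite{GF12}. The dimensions of $\CC_0'$ and $\CC_1'$
never enter, so the argument also covers the $2$-reductions of
\cite[Def.~2.1]{GF13}, in which constraint codes may grow.

\end{document}
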